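# Lower bounds for the centroid approach to joint approximate diagonalisation: Exhaustive search and random guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centroid approach to joint approximate diagonalisation averages the eigenbases of several symmetric $n\times n$ matrices, after aligning them by an exhaustive search over signed permutations. This paper shows how little the search can be improved in the worst case, even for two matrices with eigenvalues $1,\dots,n$. Under the exponential time hypothesis, the diagonaliser cannot be located to within $1/4$ in spectral norm in time $2^{o(n\log n)}$, so the exponent of exhaustive search has the optimal order. Approximating the optimal cost within any constant factor below $4/3$ is NP-hard under randomised reductions. For mutually incoherent eigenbases this factor is sharp, and is attained by aligning at random. More generally, let the cost of an alignment be the average of a continuous function of the rotation angles. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its minimum can be estimated to every fixed additive accuracy in polynomial time only if the cost is an affine function of the squared chordal distance.

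*Keywords:* Joint eigenvectors; Karcher mean; Signed permutations; Hardness of approximation

## 1. Introduction

Given symmetric matrices $A_1,\dots,A_p\in\mathbb R^{n\times n}$, the centroid approach of Manton [1] estimates their joint eigenvectors by averaging their individual eigenbases on the special orthogonal group. An eigenbasis is only determined up to the order and signs of its vectors, so the bases must first be aligned. If they then lie in a ball of radius $\pi/8$, averaging is a convex problem [1, Theorem 4]. In general, the alignment is found in [1, Section 4] by trying all $n!\,2^{n-1}$ signed permutations of unit determinant, and finding a faster method is left for further work. The same group is searched when computing the scaling-rotation distance between positive definite matrices [2], and alignment plays a similar role for means in quotients of Euclidean space [3].

A faster method seems plausible, because alignment in the chordal (Frobenius) distance is essentially a linear assignment problem. Known hardness results do not rule one out. Those for optimisation on Grassmann, Stiefel and flag manifolds [4,5] take the cost function as part of the input, whereas here it is fixed. Closer to the present problem, it is NP-complete to decide whether a $\{0,\pm1\}$ matrix can be permuted into skew-symmetric form [6], and NP-hard to align two graphs in the Frobenius norm [7]. These results concern neither orthonormal matrices nor the geodesic distance.

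This paper proves two worst-case lower bounds, both for $p=2$ and growing $n$. The first (Theorem 4) is that, under the exponential time hypothesis, the diagonaliser cannot be computed in time $2^{o(n\log n)}$. In particular, the search over permutations cannot be replaced by a dynamic programme taking time $C^n$.

The second (Theorem 8) is that it is NP-hard, under randomised reductions, to beat a random alignment. The squared geodesic distance after a random alignment is about $\pi^2n/6$. Pairs of bases which can be brought to about $\pi^2n/8$ are shown to be hard to distinguish from pairs for which every alignment gives about $\pi^2n/6$. This determines the best approximation ratio for incoherent bases, namely $4/3$ (Corollary 10). The theorem applies to any cost obtained by averaging a continuous function of the rotation angles, and singles out the chordal cost as essentially the only tractable one (Corollary 11).

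Several ideas are borrowed. The first bound starts from the lower bound for subgraph isomorphism in [8]. The second compares a system of parity equations with its homogeneous version, as was done for graph isomorphism by Cai, Fürer and Immerman [9] and by O'Donnell, Wright, Wu and Zhou [10]. It also uses Håstad's Fourier decoding [11], and the integration by parts argument for the asymptotic freeness of random orthonormal matrices [12]. The new ingredients are the two constructions, which control the eigenvalues of $XQ$ for a single orthonormal matrix $X$ and all signed permutations $Q$ at once.

## 2. The alignment problem

Let $\mathcal G_n$ be the group of signed permutation matrices in $\mathcal{SO}_n$. The Frobenius, spectral and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. If the orthonormal matrix $M$ has eigenvalues $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n}$, with $|\theta_j|\le\pi$, define

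$$L(M)=\frac12\sum_{j=1}^n\theta_j^2 .$$

The bi-invariant geodesic distance on $\mathcal{SO}_n$, and the induced distance between eigenbases, are

$$d_{\mathcal{SO}_n}(X,Y)=L(X^TY)^{1/2},\qquad d(X,Y)=\min_{Q\in\mathcal G_n}d_{\mathcal{SO}_n}(X,YQ).$$

**Definition 1** (Manton [1]). Let the $A_i$ have simple eigenvalues, and let $X_i\in\mathcal{SO}_n$ diagonalise $A_i$. A *geometric joint approximate diagonaliser* is a minimiser on $\mathcal{SO}_n$ of $f(Y)=\sum_{i=1}^p d^2(Y,X_i)$.

Throughout,

$$p=2,\qquad A_1=\Lambda=\operatorname{diag}\{1,\dots,n\},\qquad A_2=X\Lambda X^T, \tag{1}$$

where $X\in\mathcal{SO}_n$ has rational entries. Thus $X_1=I$ and $X_2=X$, and the eigenvalues are well separated. The lower bounds hold even if $X$ is supplied to the algorithm.

For $Q_1,Q_2\in\mathcal G_n$, the triangle inequality gives

$$d^2_{\mathcal{SO}_n}(Y,Q_1)+d^2_{\mathcal{SO}_n}(Y,XQ_2)\ge\tfrac12L(XQ_2Q_1^T), \tag{2}$$

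with equality precisely when $YQ_1^T$ is the midpoint of a shortest geodesic from $I$ to $XQ_2Q_1^T$. Hence

$$\min f=\tfrac12d^2(I,X)=\tfrac12\min_{Q\in\mathcal G_n}L(XQ). \tag{3}$$

The *alignment problem* is to minimise $L(XQ)$ over $\mathcal G_n$.

One estimate of $L$ is used twice. For $|c|\le1$,

$$(\arccos c)^2\ge\frac{\pi^2}4-\pi c+\frac{c^2}6 .$$

Indeed, with $s=\arcsin c$, this reads $s^2-\pi(s-c)\ge c^2/6$. It is clear for $s\le0$, while for $s\ge0$ it follows from $\pi(s-c)\le\pi s^3/6\le\pi^2s^2/12\le5s^2/6$. Summing over the eigenvalues $\cos\theta_j$ of $\Sigma=(M+M^T)/2$ gives

$$2L(M)\ge\frac{\pi^2n}4-\pi\operatorname{tr}M+\frac16\|\Sigma\|^2. \tag{4}$$

### 2.1. Other cost functions

Let $\varphi$ be a continuous, even, $2\pi$-periodic function. For an integer $\ell\ge2$ and $\omega\in\mathbb R$, define

$$\Phi(M)=\frac1n\sum_{j=1}^n\varphi(\theta_j),\qquad \bar\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\,d\theta,\qquad \varphi_{\ell,\omega}=\frac1\ell\sum_{j=1}^{\ell}\varphi\Big(\omega+\frac{2\pi j}\ell\Big).$$

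The choice $\varphi(\theta)=\theta^2/2$ on $[-\pi,\pi]$ gives $\Phi=L/n$. The choice $\varphi(\theta)=2-2\cos\theta$ gives the chordal cost $\Phi(M)=\|M-I\|^2/n$.

### 2.2. Published results used below

The exponential time hypothesis (ETH) asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $2^{cm}$ times a polynomial in the input length. A problem is NP-hard under randomised reductions if an NP-hard problem reduces to it in probabilistic polynomial time with bounded error. A polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**F1** [8, Theorem 3]. Deciding whether one $m$-vertex graph is isomorphic to a subgraph of another $m$-vertex graph is NP-hard, and under ETH it cannot be done in time $2^{o(m\log m)}$.

**F2** [11]. Consider systems of equations $xx'x''=b$, each in three distinct $\pm1$ variables, with $b=\pm1$. For every $\eta\in(0,1/4]$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ of the equations can be satisfied from those in which at most a fraction $3/4$ can.

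**F3** [13]. There is an absolute constant $\alpha<1$ with the following property. If a two-prover one-round game has value at most $11/12$, and each prover has at most four answers, then its $t$-fold parallel repetition has value at most $\alpha^t$.

**F4** [14, Theorem 5.17]. Let $W$ be block diagonal, with independent Haar distributed special orthogonal blocks, each of size at least $h>2$. If the real function $F$ is $\lambda$-Lipschitz in the Frobenius norm, then

$$\Pr\{|F(W)-\mathbb EF(W)|\ge s\}\le2\exp\Big(-\frac{(h-2)s^2}{24\lambda^2}\Big).$$

Integrating, $\mathbb E|F-\mathbb EF|\le13\lambda/\sqrt h$ for $h\ge4$.

## 3. Theoretical results

### 3.1. Exact alignment

The first step is to construct a matrix whose optimal alignments are indexed by all the signed permutations of $m$ objects, with $m$ proportional to $n$. A small perturbation then breaks the tie according to how well two graphs match.

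**Lemma 2.** *There exist $\kappa$ and a rational $U\in\mathcal{SO}_\kappa$ such that:*

(a) *the absolute values of the entries of $U$ are non-zero, pairwise distinct and less than $10^{-3}$;*

(b) *$\sum_j|x_j|\,|y_{\sigma(j)}|<7/8$ for every row $x$ of $U$, column $y$ of $U$ and permutation $\sigma$.*

**Proof.** Take the Kronecker product of

$$\frac12\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\\sqrt2&-\sqrt2&0&0\\0&0&\sqrt2&-\sqrt2\end{bmatrix}$$

with an orthonormal Hadamard matrix of order $2^{20}$. Negate a row if necessary to make the determinant one. All entries are less than $10^{-3}$ in absolute value.

The sum in (b) is largest when the absolute values in $x$ and $y$ are sorted in the same order. It then equals the corresponding sum for the $4\times4$ matrix. This is $(2+\sqrt2)/4<7/8$ for every row and column.

These strict inequalities persist in a neighbourhood. The other conditions in (a) hold on an open dense set, since they require finitely many non-zero analytic functions on the connected manifold $\mathcal{SO}_\kappa$ not to vanish. Finally, rational matrices are dense in $\mathcal{SO}_\kappa$ by the Cayley transform. $\square$

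Fix $U$; constants in this subsection may depend on it. Set $n=2\kappa m$ and

$$X_0=\operatorname{diag}\{I_m\otimes U,\ I_m\otimes U^T\}.$$

For an $m\times m$ signed permutation matrix $P$, define

$$Q_P=\begin{bmatrix}0&P\otimes I_\kappa\\-P^T\otimes I_\kappa&0\end{bmatrix},\qquad\text{so that}\qquad X_0Q_P=\begin{bmatrix}0&P\otimes U\\-P^T\otimes U^T&0\end{bmatrix}.$$

Both matrices are orthonormal and skew-symmetric, so their eigenvalues are $\pm\mathrm i$. Thus $Q_P\in\mathcal G_n$ and $L(X_0Q_P)=\pi^2n/8$.

**Lemma 3.** *There is a constant $c_0>0$, independent of $m$, such that $L(X_0Q)\ge\pi^2n/8+c_0$ for every $Q\in\mathcal G_n$ not of the form $Q_P$.*

**Proof.** Let $M=X_0Q$ and $\Sigma=(M+M^T)/2$. Suppose $M_{jj}\ne0$. Then row $j$ and column $j$ of $M$ come from a row and a column of the same diagonal block of $X_0$. Lemma 2(b) gives $|(M^2)_{jj}|<7/8$, so the $j$th column $\Sigma_j$ of $\Sigma$ satisfies

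$$\|\Sigma_j\|^2=\tfrac12\big(1+(M^2)_{jj}\big)>\tfrac1{16}.$$

Since $\pi|M_{jj}|<\pi/1000<1/192$, it follows that $\pi M_{jj}\le\|\Sigma_j\|^2/12$. This last inequality also holds if $M_{jj}=0$. Summing over $j$ and using (4),

$$L(M)\ge\frac{\pi^2n}8+\frac{\|\Sigma\|^2}{24}.$$

The entries of $\Sigma$ belong to a finite set independent of $m$. It therefore suffices to show that $\Sigma=0$ implies $Q=Q_P$ for some $P$.

Let $U_1,\dots,U_{2m}$ be the diagonal blocks of $X_0$, with index sets $I_1,\dots,I_{2m}$. By Lemma 2(a), the rows of $M$ indexed by $I_a$ have a common support $C_a$ of size $\kappa$, and the sets $C_a$ are disjoint. If $M$ is skew-symmetric, every row indexed by $C_a$ has support $I_a$. Hence $C_a=I_b$ and $C_b=I_a$ for some $b$. The blocks $Q_{ab}$ and $Q_{ba}$ are then signed permutation matrices satisfying

$$U_aQ_{ab}=-Q_{ba}^TU_b^T.$$

If $U_a=U_b$, a row of $U$ is a signed rearrangement of a column of $U$, contrary to Lemma 2(b). Therefore $U_b=U_a^T$ and $U_aQ_{ab}=-Q_{ba}^TU_a$. The entries of $U_a$ have distinct absolute values, so $Q_{ab}$ and $Q_{ba}$ are diagonal. The entries are also non-zero, so $Q_{ab}=-Q_{ba}=\pm I_\kappa$. Thus $Q=Q_P$ for some $P$. $\square$

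**Theorem 4.** *Consider inputs (1) with $\|A_1-A_2\|_2\le\kappa$, where $\kappa$ is the absolute constant of Lemma 2. Each of the following tasks is NP-hard. Under ETH, none can be performed in time $2^{o(n\log n)}$ times a polynomial in the input length.*

(a) *Compute $d^2(I,X)$ with absolute error at most $n^{-10}$.*

(b) *Find a $Q\in\mathcal G_n$ minimising $L(XQ)$.*

(c) *Find a matrix $\tilde Y$ such that $\|\tilde Y-Y\|_2\le1/4$ for some geometric joint approximate diagonaliser $Y$.*

**Proof.** Let $\Gamma_1,\Gamma_2$ be the adjacency matrices of two $m$-vertex graphs with $e_1,e_2$ edges. It is to be decided whether the second embeds in the first, and $m$ may be assumed large. Let $J$ be the $\kappa\times\kappa$ matrix whose only non-zero entries are $J_{12}=-J_{21}=1$. Put $t=m^{-5}$ and

$$B_1=\Gamma_1\otimes J,\qquad B_2=-\Gamma_2\otimes U^TJU,\qquad R_i=(I+tB_i)(I-tB_i)^{-1},$$

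$$X=\operatorname{diag}\{R_1,R_2\}\,X_0 .$$

The $B_i$ are skew-symmetric, so $X$ is a rational element of $\mathcal{SO}_n$. It is computable in polynomial time. Since $\|B_i\|_2\le m$, in spectral norm

$$R_i=I+2tB_i+O(t^2m^2),\qquad X=X_0+O(tm).$$

The blocks of $X_0$ have size $\kappa$, so $\|X_0\Lambda X_0^T-\Lambda\|_2\le\kappa-1$. Hence $\|A_1-A_2\|_2\le\kappa$ for large $m$.

The diameter of $\mathcal{SO}_n$ is $O(\sqrt n)$, and $d_{\mathcal{SO}_n}(X,X_0)=O(\sqrt n\,tm)$. Thus, uniformly in $Q$,

$$L(XQ)-L(X_0Q)=O(ntm)=o(1).$$

By Lemma 3, every optimal alignment of $X$ has the form $Q_P$.

With $V=P\otimes U$,

$$XQ_P=\begin{bmatrix}0&R_1V\\-R_2V^T&0\end{bmatrix}$$

has characteristic polynomial $\det(\lambda^2I+E)$, where $E=R_1VR_2V^T$. Each eigenvalue $e^{\mathrm i\theta}$ of $E$ contributes the two angles $(\theta\pm\pi)/2$. Therefore $L(XQ_P)=\pi^2n/8+L(E)/2$. Moreover, in spectral norm,

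$$\log E=2t\,(\Gamma_1-P\Gamma_2P^T)\otimes J+O(t^2m^2).$$

Using $L(E)=\frac12\|\log E\|^2$ gives

$$L(XQ_P)=\frac{\pi^2n}8+2t^2\|\Gamma_1-P\Gamma_2P^T\|^2+O(t^3m^4).$$

The error term is $o(t^2)$, uniformly in $P$.

Write $\operatorname{tr}(\Gamma_1P\Gamma_2P^T)=2e_2-2\nu(P)$. Then $\nu(P)$ is a non-negative integer, and it vanishes for some $P$ if and only if the second graph embeds in the first. Expanding the norm,

$$L(XQ_P)=\frac{\pi^2n}8+4t^2(e_1-e_2)+8t^2\nu(P)+o(t^2). \tag{5}$$

Since $n^{-10}\le t^2$, a solution of (a) reveals $\min\nu$. By (5), a solution of (b) gives a minimiser of $\nu$. Either decides whether an embedding exists. As $n=2\kappa m$, the claims for (a) and (b) follow from F1.

It remains to reduce (b) to (c) on these inputs. Let $Y$ be a diagonaliser. By (2) and (3), there are $Q_1,Q_2\in\mathcal G_n$ such that $Q=Q_2Q_1^T$ is optimal and $YQ_1^T$ is the midpoint of a shortest geodesic from $I$ to $XQ$. In spectral norm, $XQ=M+o(1)$, where $M=X_0Q$ satisfies $M^2=-I$. Thus $-1$ is not an eigenvalue of $XQ$, and the midpoint is the principal square root

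$$(XQ)^{1/2}=(I+M)/\sqrt2+o(1).$$

Since $X^T=Q(XQ)^{-1}$, it follows that

$$\sqrt2\,Y=Q_1+MQ_1+o(1),\qquad\sqrt2\,X^TY=Q_2-QMQ_1+o(1).$$

The entries of $M$ are less than $10^{-3}$ in absolute value, and $\sqrt2/4+10^{-3}<1/2$. Rounding the entries of $\sqrt2\,\tilde Y$ and $\sqrt2\,X^T\tilde Y$ to the nearest integers therefore recovers $Q_1$ and $Q_2$, and hence $Q$. $\square$

### 3.2. Approximate alignment

The gap in (5) is tiny. The next construction makes the whole spectrum of $XQ$ depend on whether a system of equations is nearly satisfiable. Fix integers $\ell\ge2$ and $r\ge1$, an even integer $h\ge4$, an angle $\omega$, and a system of $m$ equations as in F2.

Let $u=(e_1,\dots,e_{\ell r})$ range over all tuples of $\ell r$ equations. Divide the positions $1,\dots,\ell r$ into $\ell$ groups of size $r$. For $1\le j\le\ell$, call a position *$j$-active* if it lies in group $j$ or group $j+1$, counting modulo $\ell$. Each position is $j$-active for exactly two values of $j$. No position is $0$-active.

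Associate the following sets with $u$.

- $\mathcal N(u)$ consists of the tuples $v$ in which each $v_i$ is either a variable of $e_i$ or a dummy symbol $*$.
- $\mathcal A_j(u)$, for $0\le j\le\ell$, consists of the tuples $a$ in which each $a_i$ assigns signs to the three variables of $e_i$. The product of these signs must be the right-hand side of $e_i$ if $i$ is $j$-active, and $1$ otherwise.

Each set has $4^{\ell r}$ elements. With the convention $a_i(*)=1$, define

$$\chi_v(a)=\prod_ia_i(v_i),\qquad K_{j,u}=2^{-\ell r}\big[\chi_v(a)\big]_{v\in\mathcal N(u),\ a\in\mathcal A_j(u)} .$$

The matrix $K_{j,u}$ is orthonormal, being a Kronecker product of normalised $4\times4$ Hadamard matrices. Let $K_j$ be the direct sum over $u$ of the matrices $K_{j,u}\otimes I_h$. It has size $N=(4m)^{\ell r}h$, and unit determinant because $h$ is even. Put $n=\ell N$ and

$$K=\operatorname{diag}\{K_1,\dots,K_\ell\},\qquad K'=I_\ell\otimes K_0 .$$

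The rows of $K$ and $K'$ are indexed by $(j,u,v,g)$, with $1\le j\le\ell$, $v\in\mathcal N(u)$ and $1\le g\le h$. A *cloud* $\gamma$ is the set of all indices having given values of $j$ and $v$. Its size $d_\gamma$ is at least $h$. Let $\Pi_\gamma$ be the coordinate projection onto it.

Let $W$ act on the clouds by independent Haar distributed special orthogonal matrices. Let $C=C_0\otimes R$, where $C_0$ is the cyclic shift of the index $j$, and $R$ is a direct sum of planar rotations through $\omega$ acting on consecutive pairs of the index $g$. Then $C\in\mathcal{SO}_n$ and $\Pi_\gamma C\Pi_\gamma=0$ for every cloud. The eigenvalues of $C$ are equally distributed over $e^{\mathrm i(\pm\omega+2\pi j/\ell)}$, $1\le j\le\ell$, so $\Phi(C)=\varphi_{\ell,\omega}$.

Define

$$X=K'^{\,T}WCW^TK\in\mathcal{SO}_n. \tag{6}$$

For any $Q\in\mathcal G_n$, the matrix $XQ$ is similar to $WCW^TT_Q$, where

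$$T_Q=KQK'^{\,T}$$

does not depend on $W$.

**Lemma 5.** *If a fraction $1-\eta$ of the equations can be satisfied, there is a $Q\in\mathcal G_n$ such that, for every $W$ and every $k\ge1$,*

$$|\operatorname{tr}(XQ)^k-\operatorname{tr}C^k|\le2k\ell r\eta\,n .$$

**Proof.** Let $z$ be such an assignment, with $z(*)=1$. Let $s_j(v)$ be the product of $z(v_i)$ over the $j$-active positions. Then $\prod_{j=1}^\ell s_j(v)=1$. Let $D$ be diagonal, with entry $s_j(v)$ at index $(j,u,v,g)$.

Call $u$ good if $z$ satisfies all its equations. At most a fraction $\ell r\eta$ of the tuples are not good. For good $u$, multiplying by $z$ at the $j$-active positions is a bijection from $\mathcal A_0(u)$ to $\mathcal A_j(u)$ which multiplies $\chi_v$ by $s_j(v)$. Its permutation matrix $P_{j,u}$ satisfies

$$K_{j,u}P_{j,u}K_{0,u}^T=\operatorname{diag}\{s_j(v):v\in\mathcal N(u)\}.$$

For the other $u$, choose the permutation matrix $P_{j,u}$ arbitrarily. Let $Q$ be the direct sum of the $P_{j,u}\otimes I_h$. It belongs to $\mathcal G_n$ because $h$ is even. The matrices $T_Q$ and $D$ agree on the good blocks, so $\|T_Q-D\|_*\le2\ell r\eta n$. Replacing $T_Q$ by $D$ therefore changes $\operatorname{tr}(WCW^TT_Q)^k$ by at most $2k\ell r\eta n$.

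Since $D$ is scalar on each cloud, it commutes with $W$, and $WCW^TD$ is similar to $CD$. Finally, $CD$ has the same spectrum as $C$. This is because $C_0\operatorname{diag}\{s_1(v),\dots,s_\ell(v)\}$ has characteristic polynomial $\lambda^\ell-\prod_js_j(v)=\lambda^\ell-1$. $\square$

In Lemma 5 the random matrix $W$ cancels because $T_Q$ is nearly scalar on the clouds. The next lemma shows that, for a system far from satisfiable, $T_Q$ has almost no such component. Set $\beta=(1+\alpha)/2<1$, with $\alpha$ as in F3.

**Lemma 6.** *If no assignment satisfies more than $3/4$ of the equations, then every $Q\in\mathcal G_n$ satisfies*

$$\sum_\gamma|\operatorname{tr}(\Pi_\gamma T_Q)|\le\beta^rn .$$

**Proof.** Fix $j$ and consider the clouds $\gamma=(j,v)$. Let $s(v)=\pm1$ be the sign of $\operatorname{tr}(\Pi_\gamma T_Q)$, and let $S$ be the $N\times N$ diagonal matrix with entry $s(v)$ at $(u,v,g)$. These clouds contribute $\operatorname{tr}(K_0^TSK_jQ_{jj})$ to the sum, where $Q_{jj}$ is the $j$th diagonal block of $Q$. Define

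$$\hat s_u(a)=\mathbb E_{v\in\mathcal N(u)}\,s(v)\chi_v(a),$$

and let $a_u$ maximise $|\hat s_u|$ on $\mathcal A_j(u)$.

The matrix $K_0^TSK_j$ is block diagonal with respect to $(u,g)$. Its entries in such a block are $\hat s_u(ca)$, with $c\in\mathcal A_0(u)$ and $a\in\mathcal A_j(u)$. The entrywise product $ca$ again lies in $\mathcal A_j(u)$. Each row of $Q_{jj}$ has at most one non-zero entry, which is $\pm1$. The contribution is therefore at most $N\,\mathbb E_u|\hat s_u(a_u)|$. It suffices to prove

$$\mathbb E_u\,\hat s_u(a_u)^2\le\beta^{2r}. \tag{7}$$

Generate a uniform $v\in\mathcal N(u)$ as follows. At each $j$-active position, choose $x_i$ uniformly among the three variables of $e_i$. At every other position, choose $x_i$ uniformly among these variables and $*$. Choose a uniformly random subset $\mathcal I$ of the $j$-active positions, and then a uniformly random subset $\mathcal J$ of $\mathcal I$. Let $v=x^{\mathcal J}$ be obtained from $x$ by writing $*$ at the positions in $\mathcal J$. A $j$-active position receives $*$ with probability $1/4$, as required.

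For $y\in\{\pm1\}^{\mathcal I}$, put

$$c_{x,\mathcal I}(y)=\mathbb E_{\mathcal J\subseteq\mathcal I}\ s(x^{\mathcal J})\prod_{i\in\mathcal J}y_i .$$

Parseval's identity gives $\sum_yc_{x,\mathcal I}(y)^2=1$. Let $y(u,x)=\big((a_u)_i(x_i)\big)_{i\in\mathcal I}$. Since $\chi_{x^{\mathcal J}}(a)=\chi_x(a)\prod_{i\in\mathcal J}a_i(x_i)$,

$$\hat s_u(a_u)=\mathbb E_{x,\mathcal I}\ \chi_x(a_u)\,c_{x,\mathcal I}\big(y(u,x)\big).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_u\,\hat s_u(a_u)^2\le\mathbb E_{\mathcal I}\,\mathbb E_{u,x}\ c_{x,\mathcal I}\big(y(u,x)\big)^2. \tag{8}$$

Consider the following game. The first prover receives a random equation and returns an assignment satisfying it. The second receives a random variable of that equation and returns a sign. They win if they agree on that variable. A deterministic strategy for the second prover violates at least $1/4$ of the equations, so the value is at most $1-\frac14\cdot\frac13=\frac{11}{12}$.

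Condition in (8) on $\mathcal I$ and on the pairs $(e_i,x_i)$ with $i\notin\mathcal I$. What remains is the winning probability of a strategy for the $|\mathcal I|$-fold repetition of this game. The first prover answers according to $a_u$, and the second answers $y$ with probability $c_{x,\mathcal I}(y)^2$. By F3, this probability is at most $\alpha^{|\mathcal I|}$. There are $2r$ active positions, so $\mathbb E\,\alpha^{|\mathcal I|}=\beta^{2r}$. This proves (7). $\square$

Call a matrix $T$ *centred* if $\operatorname{tr}(\Pi_\gamma T)=0$ for every cloud, and a *contraction* if $\|T\|_2\le1$. The following is a quantitative form of asymptotic freeness; compare [12]. It is proved here because the number of clouds grows with $n$.

**Lemma 7.** *Let each of $W_1,\dots,W_k$ be $W$ or $W^T$. Let $T_1,\dots,T_{k-1}$ be deterministic centred contractions, and let $B$ be any deterministic contraction. Then*

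$$|\mathbb E\operatorname{tr}(W_1T_1W_2\cdots T_{k-1}W_kB)|\le b_k\,n/h,$$

*where $b_k$ depends only on $k$.*

**Proof.** Use induction on $k$. Since $W$ and $W^T$ have the same distribution, assume $W_1=W$. Write the product as $WM$. For $2\le j\le k$, write $M=M_j'W_jM_j''$, where $M_j'=T_1W_2\cdots W_{j-1}T_{j-1}$.

Fix a cloud $\gamma$ of size $d$. Let $V$ be its $n\times d$ coordinate embedding, and let $W_\gamma=V^TWV$. Thus

$$\operatorname{tr}(\Pi_\gamma WM)=\operatorname{tr}(W_\gamma V^TMV).$$

For a skew-symmetric $d\times d$ matrix $A$, the expectation of $\operatorname{tr}(W_\gamma AV^TMV)$ is unchanged when $W_\gamma$ is replaced everywhere by $W_\gamma e^{tA}$. At $t=0$, the derivatives of $W$ and $W^T$ are $VW_\gamma AV^T$ and $-VAW_\gamma^TV^T$. Differentiating gives

$$0=\mathbb E\operatorname{tr}(W_\gamma A^2V^TMV)+\sum_{j=2}^k\pm\,\mathbb E\operatorname{tr}(AF_jAG_j). \tag{9}$$

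Here $F_j=V^TY_jV$, and

- if $W_j=W$, then $Y_j=M_j'W$ and $G_j=V^TM_j''VW_\gamma$;
- if $W_j=W^T$, then $Y_j=M_j'$ and $G_j=W_\gamma^TV^TM_j''VW_\gamma$.

The signs and the contractions $F_j,G_j$ do not depend on $A$.

Sum (9) over the matrices $A=E_{ab}-E_{ba}$, $a<b$, where the $E_{ab}$ are the matrix units. These satisfy

$$\sum_AAFA=F^T-(\operatorname{tr}F)I,\qquad\text{and in particular}\qquad\sum_AA^2=-(d-1)I .$$

A $d\times d$ contraction has trace at most $d$ in absolute value, and $d/(d-1)\le2$. Hence

$$|\mathbb E\operatorname{tr}(\Pi_\gamma WM)|\le2\sum_{j=2}^k\Big(1+\mathbb E|\operatorname{tr}(\Pi_\gamma Y_j)|\Big). \tag{10}$$

For $k=1$ the sum is empty, which starts the induction.

Now sum (10) over the clouds, of which there are at most $n/h$. The function $\operatorname{tr}(\Pi_\gamma Y_j)$ of $W$ is $k\sqrt{d_\gamma}$-Lipschitz. By F4, its mean absolute deviation is at most $13k\sqrt{d_\gamma/h}\le13kd_\gamma/h$. These deviations sum to at most $13kn/h$.

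It remains to bound $\sum_\gamma|\mathbb E\operatorname{tr}(\Pi_\gamma Y_j)|$. If $Y_j=T_1$, this vanishes because $T_1$ is centred. Otherwise it equals $\mathbb E\operatorname{tr}(Y_jS)$ for a deterministic contraction $S=\sum_\gamma\pm\Pi_\gamma$. Move the leading $T_1$ to the end of the trace. The result has the form in the lemma, with between $1$ and $k-1$ random factors, so the induction hypothesis applies. $\square$

**Theorem 8.** *Fix a continuous, even, $2\pi$-periodic function $\varphi$, an integer $\ell\ge2$, an angle $\omega$ and $\varepsilon>0$. For rational $X\in\mathcal{SO}_n$ whose entries are at most $n^{-1/2+\varepsilon}$ in absolute value, it is NP-hard under randomised reductions to distinguish the following cases.*

(Y) *Some $Q\in\mathcal G_n$ satisfies $|\Phi(XQ)-\varphi_{\ell,\omega}|\le\varepsilon$.*

(N) *Every $Q\in\mathcal G_n$ satisfies $|\Phi(XQ)-\bar\varphi|\le\varepsilon$.*

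**Proof.** By continuity, after decreasing $\varepsilon$ it may be assumed that $\cos\omega$ and $\sin\omega$ are rational. Choose a cosine polynomial $\sum_{k=0}^{k_0}c_k\cos k\theta$, with $k_0\ge1$, which is uniformly within $\varepsilon/4$ of $\varphi$. Then $|c_0-\bar\varphi|\le\varepsilon/4$, and every orthonormal $M$ satisfies

$$\Big|\Phi(M)-\frac1n\sum_{k=0}^{k_0}c_k\operatorname{tr}M^k\Big|\le\frac\varepsilon4 .$$

Choose a positive $\delta\le\min\{\varepsilon,1/2\}$ with $\delta\sum_k|c_k|\le\varepsilon/2$. Since $\Phi(C)=\varphi_{\ell,\omega}$, it is enough to ensure the following for $1\le k\le k_0$:

$$\begin{aligned}&\text{in the first case of F2, one }Q\text{ has }|\operatorname{tr}(XQ)^k-\operatorname{tr}C^k|\le\delta n\text{ for all these }k;\\&\text{in the second case, every }Q\text{ has }|\operatorname{tr}(XQ)^k|\le\delta n .\end{aligned} \tag{11}$$

Choose $r$ with $k_02^{k_0}\beta^r\le\delta/4$, and then $\eta\le1/4$ with $2k_0\ell r\eta\le\delta/2$. Take a system from F2, repeating its equations if necessary so that $m$ is large. Put

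$$h=\big(\ell(4m)^{\ell r}\big)^{\lceil1/\delta\rceil}.$$

Then $n$ is polynomial in $m$, and $h\ge n^{1-\delta}\ge\sqrt n$. Define $X$ by (6). Lemma 5 gives the first line of (11), with $\delta/2$ in place of $\delta$.

In the second case, fix $Q$ and write $T_Q=T^\circ+\Delta$, where

$$\Delta=\sum_\gamma\frac{\operatorname{tr}(\Pi_\gamma T_Q)}{d_\gamma}\,\Pi_\gamma .$$

Then $\|\Delta\|_2\le1$, and $\|\Delta\|_*\le\beta^rn$ by Lemma 6. Both $C$ and $T^\circ/2$ are centred contractions. Replace the factors $T_Q$ in $\operatorname{tr}(WCW^TT_Q)^k$ by $T^\circ$ one at a time, and then apply Lemma 7. For large $m$ this gives

$$|\mathbb E\operatorname{tr}(XQ)^k|\le k2^{k-1}\beta^rn+2^kb_{2k}\frac nh\le\frac{\delta n}2 .$$

As a function of $W$, the trace is $2k\sqrt n$-Lipschitz. By F4, it deviates from its mean by $\delta n/4$ or more with probability at most $2e^{-chn}$, where $c>0$ depends only on $\delta$ and $k_0$. There are at most $k_0(2n)^n$ pairs $(k,Q)$, and $h\ge\sqrt n$. With probability $1-o(1)$, the second line of (11) therefore holds for all $Q$ simultaneously, with $3\delta/4$ in place of $\delta$.

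Next consider the entries of $X$. Each is a $2$-Lipschitz function of $W$. Each has mean zero, because $\Pi_\gamma C\Pi_\gamma=0$ and distinct blocks of $W$ are independent with mean zero. By F4 and $h\ge n^{1-\delta}$, all entries are at most $\frac12n^{-1/2+\delta}$ in absolute value with probability $1-o(1)$.

Finally, only $W$ in (6) is irrational. Its blocks can be sampled by orthonormalising Gaussian matrices and correcting the determinant. With probability $1-o(1)$ these matrices have polynomially bounded condition numbers, so polynomially many random bits give any prescribed inverse-polynomial accuracy. Factor the result approximately into Givens rotations, and replace each by a nearby rational rotation. In polynomial time, this yields a rational special orthogonal matrix within $n^{-2}$ of $W$ in spectral norm. Using it in (6) changes each entry of $X$ by $O(n^{-2})$, and each $\operatorname{tr}(XQ)^k$ by $O(1/n)$. The margins left above absorb these changes. $\square$

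## 4. A random algorithm, two corollaries, and a discussion

Consider the algorithm which chooses $Q\in\mathcal G_n$ uniformly at random and returns the midpoint of a shortest geodesic from $I$ to $XQ$. An elementary second moment calculation shows that it achieves the value in case (N) on every input.

**Lemma 9.** *If $Q$ is uniform on $\mathcal G_n$, then $\Phi(XQ)\to\bar\varphi$ in probability as $n\to\infty$, uniformly in $X\in\mathcal{SO}_n$.*

**Proof.** First let $Q$ be uniform on all signed permutation matrices. The $k$th elementary symmetric function $\sigma_k$ of the eigenvalues of $XQ$ is the sum of its principal minors of order $k$. The random signs make distinct minors uncorrelated, with mean zero. By the Cauchy–Binet formula and the random permutation, each has mean square $\binom nk^{-1}$. Hence $\mathbb E\sigma_k^2=1$, and $\mathbb E\sigma_k^2\le2$ after conditioning on $\det Q=1$.

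By Newton's identities, $\operatorname{tr}(XQ)^k$ is a polynomial in $\sigma_1,\dots,\sigma_k$ which does not depend on $n$. Thus $n^{-1}\operatorname{tr}(XQ)^k\to0$ in probability for each $k\ge1$, uniformly in $X$. Approximating $\varphi$ by cosine polynomials completes the proof. $\square$

Call a sequence of inputs (1) *incoherent* if $\max_{i,j}|X_{ij}|\to0$.

**Corollary 10.** *Fix $\varepsilon\in(0,1/3)$. For inputs (1), approximating $\min f$ within a factor $4/3-\varepsilon$ is NP-hard under randomised reductions, even if $\max_{i,j}|X_{ij}|\le n^{-1/2+\varepsilon}$. So is finding $Y,Q_1,Q_2$ for which the left side of (2) is at most $(4/3-\varepsilon)\min f$. On incoherent inputs, the random algorithm achieves the factor $4/3+o(1)$ with probability $1-o(1)$.*

**Proof.** Take $\varphi(\theta)=\theta^2/2$ on $[-\pi,\pi]$, for which $\bar\varphi=\pi^2/6$ and $\varphi_{2,\pi/2}=\pi^2/8$. The first claim follows from (3) and Theorem 8, applied with a sufficiently small error parameter. For the second, (2) shows that $\frac12L(XQ_2Q_1^T)$ approximates $\min f$ within the same factor, and this quantity can be evaluated numerically in polynomial time.

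On incoherent inputs, $\operatorname{tr}(XQ)=o(n)$ uniformly in $Q$. Thus (3) and (4) give $\min f\ge(\pi^2/16-o(1))n$. By Lemma 9, with probability $1-o(1)$ the random algorithm makes the left side of (2), and hence $f$, at most $(\pi^2/12+o(1))n$. $\square$

**Corollary 11.** *Let $\varphi$ be continuous, even and $2\pi$-periodic.*

(a) *If $\varphi(\theta)=a+b\cos\theta$, a $Q\in\mathcal G_n$ minimising $\Phi(XQ)$ to within $2|b|/n$ can be found in polynomial time.*

(b) *Otherwise, there is an $\varepsilon>0$ such that estimating $\min_{Q\in\mathcal G_n}\Phi(XQ)$ with absolute error at most $\varepsilon$ is NP-hard under randomised reductions.*

**Proof.** In (a), $\Phi(XQ)=a+(b/n)\operatorname{tr}(XQ)$. Minimising this over all signed permutations is a linear assignment problem with weights $|X_{ij}|$. Changing one sign, if needed to correct the determinant, costs at most $2|b|/n$.

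In (b), $\varphi$ has a non-zero Fourier coefficient of some order $\ell\ge2$. The continuous function $\omega\mapsto\varphi_{\ell,\omega}$ has mean $\bar\varphi$ and the same $\ell$th Fourier coefficient, so it is not constant. Hence $\varphi_{\ell,\omega}<\bar\varphi$ for some $\omega$. Apply Theorem 8 with $\varepsilon=(\bar\varphi-\varphi_{\ell,\omega})/5$. $\square$

For example, Corollary 11 shows that alignment remains hard if the Frobenius norm of the matrix logarithm is replaced by any Schatten $q$-norm with $1\le q<\infty$. The bounds on computing $\min f$ also extend to every fixed $p>2$, since taking $p-1$ copies of $A_1$ gives $\min f=\frac{p-1}p\,d^2(I,X)$.

The scope of these results should be kept in mind. They are asymptotic, and the constants, such as $\kappa=2^{22}$, have not been optimised. The hard eigenbases are at a distance of order $\sqrt n$ from each other, so there is no conflict with the local guarantees in [1]. Theorem 4 does show that unit eigenvalue gaps, together with a dimension-free bound on $\|A_1-A_2\|_2$, do not by themselves make the problem tractable.

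The factor $4/3$ is proved to be sharp only for incoherent inputs. For unrestricted inputs it is a lower bound, and the best ratio is left open. The ordered diagonaliser of [1, Definition 2] is not covered, nor is the eigenvalue-weighted metric in [1, Eq. (7)], which is not a function of the rotation angles alone.

## 5. Conclusion

In the worst case, the alignment step of the centroid approach cannot be made efficient, even for two matrices. Under ETH, exact alignment requires an exponent of the same order, $n\log n$, as exhaustive search. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has a better approximation ratio on incoherent eigenbases than random alignment. Under the same assumption, a method which must align arbitrary eigenbases efficiently to any fixed accuracy, using the average of a continuous function of the rotation angles, has to use the chordal cost up to an affine change.
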